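# Common Entropy Constraints from Repeated $e$-separation in Directed Acyclic Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed acyclic graph (DAG) with hidden variables, an $e$-separation relation bounds the mutual information between two sets of variables by the entropy of a bottleneck. We ask whether the bottleneck also bounds the size of a common cause that would explain their dependence. The answer depends on how many disjoint bottlenecks lie in series. One bounds mutual information, two bound Wyner's common information, three bound common entropy, and no finite number bounds the cardinality of the common cause. Each threshold is exact in every graph. The main step is an inequality for Markov chains: the common entropy of the endpoints of a chain with three links is at most the sum of the mutual informations of its links, plus a logarithmic term. No bound of this kind holds for two links.

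## 1 Introduction

A causal DAG restricts the distribution of its observed variables even when nothing is assumed about its hidden ones. Finkelstein, Zjawin, Wolfe, Shpitser and Spekkens [1] found a family of such restrictions that can be read off the graph. If $A$ and $B$ are $e$-separated by $C$ upon deleting $D$, then

$$I(A:B\mid C,D)\le H(D). \tag{1}$$

The same work shows that a hidden variable which $d$-separates $A$ from $B$ has entropy at least their mutual information.

The two statements look alike, but $d$-separation gives more: it supplies a variable that explains the dependence. The least entropy of such a variable, called the *common entropy*, can be far larger than the mutual information. This raises a question about $e$-separation. If dependence has passed through a small bottleneck, can it be explained by a small common cause? The hidden variables actually present may be arbitrarily large, so a small explanation would have to be constructed.

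We answer the question in terms of the *depth* $k$ of the bottleneck, which is the number of disjoint bottlenecks it contains. Ordinary $e$-separation is the case $k\ge1$, and $d$-separation is the case $k=\infty$.

| Measure of dependence given $C,D$ | Bounded in terms of $H(D)$ exactly when | Best coefficient of $H(D)$ |
|---|---|---|
| Mutual information | $k\ge1$ (known [1]) | $1/k$ |
| Wyner's common information | $k\ge2$ | $1/(k-1)$ |
| Common entropy | $k\ge3$ | $1$ for $k=3$; $(1+o(1))/k$ as $k\to\infty$ |
| Cardinality of a common cause | $k=\infty$ | not applicable |

The bound in the third row has an additional logarithmic term, and we do not determine its exact coefficient for each fixed $k\ge4$. None of the bounds depends on the cardinality of any variable.

Section 2 reviews the necessary background. Section 3 states the constraints and their converses, and Section 4 gives applications. Sections 5 and 6 discuss related work and open questions. Proofs are in the appendices.

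## 2 Preliminaries

### 2.1 Causal Inference Background

Each vertex of a DAG $\mathcal G$ is a variable determined by its parents and its own independent noise term. Observed variables take finitely many values, and hidden variables are unrestricted. The *marginal model* of $\mathcal G$ is the set of resulting observed distributions, over all finite alphabets.

Applying Carathéodory's theorem to one noise term at a time, we can make every noise term finitely supported without changing the observed distribution (compare [2]). We therefore take all variables to be finite.

Throughout, $A,B,C,D$ are disjoint sets of observed variables, with $A$ and $B$ nonempty. A *walk* may repeat vertices and may follow edges in either direction. It is *open* given a set $Z$ if every occurrence of a collider lies in $Z$ and every occurrence of a non-collider lies outside $Z$. The sets $A$ and $B$ are $d$-separated by $Z$ exactly when no open walk joins them [3].

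They are *$e$-separated* by $C$ upon deleting $D$ if they are $d$-separated by $C$ in the graph with $D$ removed [4]. In that case $D$ is a *bottleneck* given $C$.

### 2.2 Common Information

Logarithms are base $2$, and $x_+=\max(x,0)$.

**Definition 1.** *Wyner's common information* [5] and the *common entropy* [6] are

$$J(A:B)=\min_W I(W:A,B),\qquad G(A:B)=\min_W H(W),$$

where $W$ ranges over finite random variables with $A\perp B\mid W$. The conditional versions given $Z$ are the averages of these quantities over the distributions $P(A,B\mid Z=z)$.

The variable $W$ need not be a vertex of the graph. It is standard that $I\le J\le G$. For any further variable $N$, using the pair $(N,W)$ as a common cause gives

$$G(A:B)\le H(N)+G(A:B\mid N). \tag{2}$$

## 3 Constraints from Repeated $e$-separation

### 3.1 The Depth of a Bottleneck

**Definition 2.** The *depth* $k$ of $D$ between $A$ and $B$ given $C$ is the least number of visits to $D$ made by a walk from $A$ to $B$ that is open given $C\cup D$. If there is no such walk, $k=\infty$.

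Depth can be found by a shortest-path computation. It is positive exactly when $D$ is a bottleneck given $C$. A finite depth also equals the largest number of disjoint subsets of $D$ that are each a bottleneck given the rest of $C\cup D$ (Appendix A.1).

We write

$$h=\begin{cases}H(D\mid C)&\text{if no element of $C$ is a descendant of an element of $D$,}\\ H(D)&\text{otherwise.}\end{cases}$$

Conditioning on a bottleneck of depth $k$ turns the independent noise terms into a Markov chain. Its $k$ links share the single budget $h$.

**Lemma 3.** (Proof in Appendix A.1.) *Suppose $1\le k<\infty$. The noise terms can be grouped into tuples $U_0,\dots,U_k$ such that, given any value of $(C,D)$, these form a Markov chain, $A$ is a function of $U_0$, and $B$ is a function of $U_k$. Moreover,*

$$\sum_{i=1}^k I(U_{i-1}:U_i\mid C,D)\le h.$$

### 3.2 Constraints on Wyner's Common Information

**Theorem 4.** (Proof in Appendix A.2.) *If $1\le k<\infty$, every distribution in the marginal model satisfies*

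$$I(A:B\mid C,D)+(k-1)\,J(A:B\mid C,D)\le h.$$

For $k=1$ this is the inequality of [1]. Since $I\le J$, it gives $I\le h/k$ in general, and it gives $J\le h/(k-1)$ for $k\ge2$.

### 3.3 Constraints on Common Entropy

The common cause used in Theorem 4 is one of the tuples $U_i$. It carries little information about $(A,B)$, but its entropy can be enormous. Our main result replaces it with a variable of small entropy.

**Theorem 5.** (Proof in Appendix A.3.) *Let $A-U-V-B$ be a Markov chain of finite random variables, and let $t=I(A:U)+I(U:V)+I(V:B)$. Then*

$$G(A:B)\le t+9\log(t+3)+80.$$

The difficulty is exactness. Restricting $U$ to a small random sample of its values approximates $P(A,B)$, but it overshoots some entries, and the error need not have a small common cause. The second interior variable lets us correct the error at a cost proportional to $\log|V|$, paid with small probability. We then exchange the roles of $U$ and $V$ and repeat. The alphabets shrink fast enough that the costs are summable.

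To state the causal consequence, let $\varphi(t)=t+13\log(t+3)+123$ and

$$\gamma_k=\min\left\{\frac3k,\ \min_{1\le w\le k-3}\frac{1+1/w}{k-w-2}\right\},$$

where $w$ is an integer. Then $\gamma_3=1$, and taking $w\approx\sqrt k$ gives $\gamma_k=(1+O(k^{-1/2}))/k$.

**Theorem 6.** (Proof in Appendix A.4.) *If $3\le k<\infty$, every distribution in the marginal model satisfies*

$$G(A:B\mid C,D)\le\varphi(\gamma_k h).$$

### 3.4 The Thresholds Are Exact

**Theorem 7.** (Proof in Appendix B.) *Let $\mathcal G$ be any DAG in which $D$ has finite depth $k$ between $A$ and $B$ given $C$. For each integer $m\ge2$, the marginal model contains a distribution of each of the following kinds, where $I$, $J$ and $G$ are conditional on $(C,D)$.*

- *(a) $H(D)=k\log m$ and $I=\log m$.*
- *(b) If $k\ge1$: $H(D)\le(k-1)m+1$ and $J\ge m-1$.*
- *(c) If $k\ge2$: $H(D)\le(k-2)\log m+2\log3$ and $G\ge\log m-2$.*
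- *(d) $H(D)\le k$, and every $W$ with $A\perp B\mid W,C,D$ takes at least $m$ values.*

At bounded $H(D)$, therefore, $I$ is unbounded when $k=0$, $J$ when $k\le1$, and $G$ when $k\le2$. The coefficients $1/k$ and $1/(k-1)$ cannot be lowered in any graph, and $\gamma_k$ cannot be lowered below $1/(k-2)$. When $k=\infty$, a constant $W$ suffices. This establishes the table in Section 1.

## 4 Applications

### 4.1 Testing Causal Models

Consider the DAG with hidden variables $U_0,\dots,U_k$, the path

$$A\leftarrow U_0\to D_1\leftarrow U_1\to\cdots\to D_k\leftarrow U_k\to B,$$

and the further edges $D_i\to A$, $D_i\to B$ and $D_i\to D_j$ for $i<j$. It has no $d$-separation relations among observed variables. Its only $e$-separation relations separate $A$ from $B$ by deleting a nonempty set of the $D_i$ and conditioning on the rest. The set $D=\{D_1,\dots,D_k\}$ has depth $k$.

Take $k=2$. Let $D_1,D_2$ be independent fair bits. Independently, let $(A,B)$ be uniform on the orthogonal pairs of vectors in $\mathbb F_2^4$. Then $P(a,b)$ is at most twice the uniform distribution, so $I(A:B\mid D)\le1$. Every inequality that [1, Theorem 5] derives for this graph is satisfied. However, $J(A:B\mid D)\ge3$ by the argument for Theorem 7(b). Since $H(D)=2$, Theorem 4 rejects the graph.

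Theorem 6 adds further constraints. Take $k=3$, and let the $D_i$ be independent and uniform on $2^{10}$ values. Independently, let $(A,B)$ have the distribution (7) of Appendix B. Then $I\le J\le2\log3$, so every instance of Theorem 4 holds. But $G\ge\log m-2$, so Theorem 6 rejects the graph for large $m$.

Computing $J$ or $G$ is NP-hard in general [7]. As these examples show, a lower bound suffices to reject a graph.

### 4.2 Mediators Without Shared Randomness

The minimal mediary entropy (MME) of an edge $X\to Y$ is the least entropy of a finite mediator inserted on that edge, where the mediator may share an auxiliary hidden cause with $Y$ [1]. In a directed chain it is at least $I(X:Y)$. Without the auxiliary cause, the least entropy of a mediator between two variables is their common entropy.

For the DAG $A\to U\to V\to B$, Theorem 5 gives

$$G(A:B)\le\varphi\big(\mathsf{MME}_{A\to U}+\mathsf{MME}_{U\to V}+\mathsf{MME}_{V\to B}\big).$$

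Thus three successive mediators, each using unlimited shared randomness, can be replaced by one that uses none and reproduces $P(A,B)$ exactly. Its entropy is at most their total entropy plus a logarithmic term.

## 5 Related Work

Evans [4] introduced $e$-separation. Inequality (1) and its converse are due to [1], which also compares common entropy with the MME. Other entropic constraints for hidden variable DAGs appear in [8, 9]. Common entropy has been used for causal inference in [10, 11], under an assumed bound on the entropy of a confounder. Our constraints make no assumption about hidden variables.

The gaps between $I$, $J$ and $G$ are known. The inner product example in Theorem 7(b) is standard in communication complexity. The example in Theorem 7(c) is a ternary variant of one by Harsha, Jain, McAllester and Radhakrishnan [12], who used it to separate Wyner's common information from the cost of generating a single sample. The inequality we use to analyze it is a functional form of the classical random-walk bound for cross-intersecting families.

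The closest upper bound to Theorem 5 that we know is that of Li and El Gamal [13], which bounds common entropy by mutual information plus a constant for log-concave pairs of real variables. The idea of sampling a mixture and treating a small remainder separately is used in the many-copy setting by Yu and Tan [14].

The threshold of three has a combinatorial analogue in the lemma on paths of length three behind the Balog–Szemerédi–Gowers theorem [15]. That lemma finds one large rectangle in which every pair is joined by many paths. Theorem 5 requires an exact decomposition of the whole distribution.

## 6 Conclusion

The depth of a bottleneck interpolates between $e$-separation and $d$-separation, and it determines which of four measures of dependence the bottleneck controls.

Two questions remain. For fixed $k\ge4$, the best coefficient for common entropy lies between $1/(k-2)$ and $\gamma_k$, and we do not know its value. We also do not know whether the logarithmic term in Theorem 5 is needed; its constants have not been optimized.

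## Appendix A: Proofs

### A.1 Proof of Lemma 3

Let $Z=C\cup D$. For a vertex $x$, let $N(x)$ consist of $x$ and every vertex with a directed path to $x$ that avoids $Z$, except possibly at $x$. Let $N(A)$ and $N(B)$ be the corresponding unions.

Allow a step between any two vertices of $N(x)$, of length $0$ if $x\in C$ and of length $1$ if $x\in D$. The *level* of a vertex is the smaller of $k$ and its distance from $N(A)$. Let $U_i$ collect the noise terms of the vertices at level $i$. By construction, $N(x)$ lies within one level for $x\in C$, and within two consecutive levels for $x\in D$.

Every vertex of $N(B)$ has level $k$. To see this, take a shortest route from $N(A)$ to $N(B)$, if there is one. It may be chosen to use distinct $x_1,\dots,x_r\in Z$, so that consecutive sets in the list $N(A),N(x_1),\dots,N(x_r),N(B)$ intersect. They intersect outside $Z$, because a vertex of $Z$ belongs to $N(x)$ only if it equals $x$. Joining the corresponding directed paths gives an open walk with colliders $x_1,\dots,x_r$. At least $k$ of these lie in $D$.

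Fix a value $z=(c,d)$ of $Z$. Evaluate the structural equations with every parent in $Z$ replaced by its value in $z$. Each vertex $x$ then outputs a function $F_x^z$ of the noise terms in $N(x)$. By induction along a topological order,

$$\{Z=z\}=\bigcap_{x\in Z}\{F_x^z=z_x\},$$

and on this event each variable $x$ equals $F_x^z$. Hence, given $Z=z$, the variables $A$ and $B$ are functions of $U_0$ and $U_k$. The conditional law of $(U_0,\dots,U_k)$ factorizes over consecutive pairs, so it is a Markov chain.

Let $q(c,d)$ be the probability of $\bigcap_{x\in C}\{F_x^z=z_x\}$. This is the probability that $C=c$ under the intervention $D=d$, so $\sum_c q(c,d)=1$. For $P(z)>0$, let $Q_z$ be the law of the noise given this event.

The $U_i$ are independent under $Q_z$, and $P(\cdot\mid z)$ is $Q_z$ conditioned on an event of probability $P(z)/q(z)$. The product of the marginals is the closest product distribution in relative entropy. Therefore

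$$\sum_{i=1}^k I(U_{i-1}:U_i\mid z)=\sum_{i=0}^kH(U_i\mid z)-H(U_0,\dots,U_k\mid z)\le \mathrm{KL}\big(P(\cdot\mid z)\,\|\,Q_z\big)=\log\frac{q(z)}{P(z)}.$$

The average of the right side is

$$H(D)-\mathrm{KL}\big(P(c,d)\,\|\,P(d)q(c,d)\big)\le H(D).$$

If no element of $C$ descends from $D$, then $q(c,d)=P(c)$ and the average is $H(D\mid C)$. ∎

For the description of depth in Section 3.1, let $D_i$ contain those $x\in D$ for which $N(x)$ meets both level $i-1$ and level $i$. These $k$ sets are disjoint. The colliders of an open walk give a route from level $0$ to level $k$, so the walk visits every $D_i$. Conversely, $j$ disjoint bottlenecks force $j$ visits.

### A.2 Proof of Theorem 4

Condition on a value of $(C,D)$, and write $I_{i,j}=I(U_i:U_j)$. For $1\le i\le k-1$ we have $A\perp B\mid U_i$. Data processing and the Markov property give

$$J(A:B)\le I(U_i:U_0,U_{i+1})=I_{i,i+1}+I_{0,i}-I_{0,i+1}.$$

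Summing over $i$ yields

$$(k-1)J(A:B)+I_{0,k}\le\sum_{i=1}^kI_{i-1,i}.$$

Now use $I(A:B)\le I_{0,k}$, average over $(C,D)$, and apply Lemma 3. ∎

### A.3 Proof of Theorem 5

We first treat chains with bounded links. Expectations over $a,b,u,v$ refer to independent draws from fixed distributions on finite sets.

**Lemma 8.** *Let $f,M,g$ take values in $[0,1]$, and put*

$$K(a,b)=\mathbb E_{u,v}[f(a,u)M(u,v)g(v,b)],\qquad \pi=\mathbb E_{a,b}K>0,\qquad L=\log(1/\pi).$$

*The distribution of $(a,b)$ with density $K/\pi$ has common entropy at most $L+3\log(L+3)+54$.*

*Proof.* A *product* is a function $\alpha(a)\beta(b)$ with $\alpha,\beta\ge0$. The *mass* of a function is its expectation over $(a,b)$. Writing $K$ as a sum of products defines a common cause $W$, whose probabilities are the masses of the products divided by $\pi$.

Say that a function $\tilde K$ has *size $s$* if it has the form

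$$\tilde K(a,b)=\mathbb E_v[\tilde F(a,v)g(v,b)],\qquad (F-s^{-1/4})_+\le\tilde F\le F,\qquad F(a,v)=\mathbb E_u[f(a,u)M(u,v)],$$

where $v$ takes at most $s$ values, or the same form with $a$ and $b$ exchanged. Here the spaces of $u,v$ and the $[0,1]$-valued functions $f,M,g$ need not be the original ones. The function $K$ has size $s$ for every sufficiently large $s$.

**Step 1: an exact decomposition.** Let $\tilde K$ have size $s$. By symmetry, assume it has the displayed form. Choose an integer $T\ge1$, a number $\theta\in[0,1)$, and a finite set $\Lambda\subset(0,1]$ containing $1$. Draw independent copies $u_1,\dots,u_T$ of $u$, and define

$$c_j(a)=\frac{1-\theta}{T}f(a,u_j),\qquad \hat F(a,v)=\sum_jc_j(a)M(u_j,v),\qquad r=\Big(1-\frac{\tilde F}{\hat F}\Big)_+,$$

with $r=0$ where $\hat F=0$. Then $0\le r\le1$ and $(1-r)\hat F=\min(\hat F,\tilde F)$. Hence

$$\tilde K=\mathbb E_v\big[(\tilde F-\hat F)_+\,g\big]+\sum_jc_jR_j, \tag{3}$$

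where

$$R_j(a,b)=\mathbb E_v\big[M(u_j,v)(1-r(a,v))g(v,b)\big].$$

Put $Y_j(b)=\mathbb E_v[M(u_j,v)g(v,b)]$ and $e_j(a)=\mathbb E_v[M(u_j,v)r(a,v)]$. Both lie in $[0,1]$. The identity $(1-r)g=g-r+r(1-g)$ gives

$$R_j(a,b)=Y_j(b)-e_j(a)+\mathbb E_v\big[M(u_j,v)r(a,v)(1-g(v,b))\big]. \tag{4}$$

Let $\bar e_j(a)$ be the least element of $\Lambda$ that is at least $e_j(a)$, and set

$$K'(a,b)=\sum_jc_j(a)\big(Y_j(b)-\bar e_j(a)\big)_+.$$

For each $\lambda\in\Lambda$, consider $R_j-(Y_j-\bar e_j)_+$ on two rectangles.

- On $\{\bar e_j=\lambda\}\times\{Y_j\le\lambda\}$ it equals $R_j$, which is a sum of at most $s$ products.
- On $\{\bar e_j=\lambda\}\times\{Y_j>\lambda\}$ it equals $\lambda-e_j(a)\ge0$ plus the last term of (4). This is a sum of at most $s+1$ products.

These rectangles partition the pairs $(a,b)$. By (3), $\tilde K-K'$ is therefore a sum of at most

$$s+T|\Lambda|(2s+1)\le4sT|\Lambda| \tag{5}$$

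products, whatever the sample.

**Step 2: the mass of the remainder.** Suppose that rounding up to $\Lambda$ satisfies $\bar e\le\eta+\kappa e$. Since $\sum_jc_j\le1$ and $\sum_jc_je_j=\mathbb E_v[r\hat F]=\mathbb E_v(\hat F-\tilde F)_+$, we have

$$K'\ge\mathbb E_v[\hat Fg]-\eta-\kappa\big(s^{-1/4}+\mathbb E_v(\hat F-F)_+\big).$$

Over the random sample, $\hat F$ has mean $(1-\theta)F$ and variance at most $F/T$. So the mean of $(\hat F-F)_+$ is at most

$$\xi=\begin{cases}T^{-1/2}&\text{if }\theta=0,\\ 1/(4\theta T)&\text{if }\theta>0.\end{cases}$$

The second case uses $(x-y)_+\le x^2/(4y)$ with $x=\hat F-(1-\theta)F$ and $y=\theta F$. Where $F=0$, we have $\hat F=0$ almost surely.

Since $F\ge\tilde F$, some sample satisfies

$$\operatorname{mass}(\tilde K-K')\le\theta\operatorname{mass}(\tilde K)+\eta+\kappa(s^{-1/4}+\xi). \tag{6}$$

**Step 3: from size $T^2$ to size $T$.** Take $s=T^2$, $\theta=0$, $\eta=T^{-1/4}$, $\Lambda=\{\eta,1\}$ and $\kappa=1/\eta$. Then

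$$K'(a,b)=\frac1T\sum_j f(a,u_j)\,\mathbf 1[e_j(a)\le\eta]\,\big(Y_j(b)-T^{-1/4}\big)_+.$$

This function has size $T$, with $a$ and $b$ exchanged. The uniform index $j$ plays the role of $v$, the function $Y_j(b)$ that of $F$, and $f(a,u_j)\mathbf 1[e_j(a)\le\eta]$ that of $g$. By (5) and (6), the remainder is a sum of at most $8T^3$ products and has mass at most $3T^{-1/4}$.

Let $n=\lceil L\rceil+2$, so that $n\ge2$ and $2^{-n}\le\pi/4$. Put $s_i=2^{8n2^i}$ for $i\ge0$. Start from $K$, regarded as having size $s_i$ for a large $i$, and repeat this reduction down to size $s_0$. The passage from $s_{i+1}$ to $s_i$ sets aside at most $8s_i^3$ products, of total mass at most

$$3\cdot2^{-2n2^i}\le\pi\,2^{-n2^i}.$$

**Step 4: the last reduction.** The remaining function has size $s_0$ and mass at most $\pi$. Apply Steps 1 and 2 with

$$T=n^22^n,\qquad\theta=1/n,\qquad\Lambda=\{1,2^{-1},\dots,2^{-2n}\},\qquad\eta=2^{-2n},\qquad\kappa=2.$$

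Now $K'$ is a sum of at most $2nT=2n^32^n$ products, one for each $j$ and each $\lambda<1$. The remainder is a sum of at most $4s_0T(2n+1)\le2^{13n}$ products. Its mass is at most

$$\frac{\pi}{n}+3\cdot2^{-2n}+\frac{2^{-n}}{2n}\le\frac{2\pi}{n}.$$

**Step 5: the entropy.** We have written $K$ as a finite sum of products. Put those of the final $K'$ in class $1$, the remainder from Step 4 in class $2$, and the remainder from the passage to $s_i$ in class $i+3$.

Describe a product by giving its class in unary and then its position within the class. This shows that

$$H(W)\le(n+3\log n+2)+\frac2n(2+13n)+\sum_{i\ge0}2^{-n2^i}\big(i+6+24n2^i\big).$$

For $n\ge2$, the second term is at most $28$ and the sum is less than $21$. Since $n\le L+3$, the lemma follows. ∎

We now prove Theorem 5. Let $\rho_1(a,u)=P(a,u)/(P(a)P(u))$, and define $\rho_2(u,v)$ and $\rho_3(v,b)$ likewise. The chain has density $\rho_1\rho_2\rho_3$ with respect to the product of its four marginals. Let $N_i=\max(0,\lceil\log\rho_i\rceil)$ and $N=(N_1,N_2,N_3)$.

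Given $N=(n_1,n_2,n_3)$, the law of $(A,B)$ has the form in Lemma 8. Its three functions are $2^{-n_i}\rho_i\mathbf 1[N_i=n_i]$, and

$$L=n_1+n_2+n_3-\log P\big(N=(n_1,n_2,n_3)\big).$$

The negative part of $\log\rho_i$ has mean less than $1$, because $x\log(1/x)<1$ on $[0,1]$. So $\mathbb EN_i$ exceeds the mutual information of link $i$ by at most $2$.

A nonnegative integer variable with mean $\mu$ has entropy at most $\log(\mu+1)+\log e$. Therefore

$$H(N)\le3\log(t+3)+5,\qquad \mathbb EL\le t+3\log(t+3)+11.$$

In particular, $\mathbb EL+3\le8(t+3)$. By (2), Lemma 8 and Jensen's inequality,

$$G(A:B)\le H(N)+\mathbb EL+3\log(\mathbb EL+3)+54\le t+9\log(t+3)+80.\qquad∎$$

### A.4 Proof of Theorem 6

We use the strong functional representation lemma [16]. For any finite pair $(X,Y)$, there are a finite variable $S$ independent of $X$ and a function $Y'$ of $(X,S)$ such that $(X,Y')$ has the law of $(X,Y)$ and

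$$H(Y'\mid S)-I(X:Y)=I(X:S\mid Y')\le\log(I(X:Y)+1)+4.$$

**Lemma 9.** *If $A-U-Y-V-B$ is a Markov chain, then $G(A:B)\le\varphi(t)$, where*

$$t=I(A:U\mid Y)+I(Y:U,V)+I(V:B\mid Y).$$

*Proof.* Apply the representation to $X=(U,V)$, taking $S$ independent of $(A,U,V,B)$. Then $(A,U,Y',V,B)$ has the original law. With $\delta=\log(t+3)+4$, we have

$$I(A,U,V,B:S\mid Y')=I(U,V:S\mid Y')\le\delta.$$

Given $(Y',S)$, the sequence $A-U-V-B$ is still a Markov chain, since the conditioning restricts only $(U,V)$. Adding $S$ to the conditioning on $Y'$ raises the mutual information of each link by at most $\delta$. As $I(U:V\mid Y)=0$, the three links sum on average to at most $t-I(Y:U,V)+3\delta$.

For each value of $S$, the law of $(A,B)$ is unchanged. Apply (2) with $N=Y'$, then Theorem 5, and average over $S$. This gives

$$G(A:B)\le t+4\delta+9\log(t+3\delta+3)+80\le\varphi(t),$$

where the last step uses $t+3\delta+3\le8(t+3)$. ∎

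To prove Theorem 6, condition on a value of $(C,D)$. Keep the notation $I_{i,j}$ of Appendix A.2, and put $\sigma=\sum_{i=1}^kI_{i-1,i}$. Since $\varphi$ is increasing and concave, Lemma 3 reduces the theorem to showing $G(A:B)\le\varphi(\gamma_k\sigma)$.

Let $i<j<l$ index the three smallest terms of $\sigma$. By data processing, the links of $A-U_i-U_j-B$ sum to at most $3\sigma/k$. Theorem 5 then gives $G(A:B)\le\varphi(3\sigma/k)$.

Next fix $1\le w\le k-3$. For $2\le i\le k-w-1$, apply Lemma 9 to $U_0-U_{i-1}-U_i-U_{i+w}-U_k$. A common cause of $U_0$ and $U_k$ is also one of $A$ and $B$, so $G(A:B)\le\varphi(t_i)$, where

$$t_i=(I_{0,i-1}-I_{0,i})+I_{i-1,i}+(I_{i+w,k}-I_{i,k})+I(U_i:U_{i+w}\mid U_{i-1}).$$

Sum over $i$. By telescoping and $I_{j,k}\le I_{j,j+1}$, the first three terms contribute at most

$$I_{0,1}+\sum_{i=2}^{k-w-1}I_{i-1,i}+\sum_{j=k-w}^{k-1}I_{j,j+1}\le\sigma.$$

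By data processing, the fourth term is at most the average over $i<q\le i+w$ of

$$I(U_i:U_q\mid U_{i-1})=I_{i,q}-I_{i-1,q}.$$

Its total contribution is therefore at most

$$\frac1w\sum_{q=2}^k\sum_{i=1}^{q-1}(I_{i,q}-I_{i-1,q})\le\frac\sigma w.$$

There are $k-w-2$ values of $i$, so one of them has $t_i\le(1+1/w)\sigma/(k-w-2)$. ∎

## Appendix B: A Converse to Theorems 4 and 6

We prove Theorem 7. Take a shortest walk from $A$ to $B$ among those that are open given $C\cup D$ and visit $D$ exactly $k$ times. Its colliders are distinct and its interior avoids $A\cup B$, since otherwise it could be shortened.

Cut the walk at its colliders. Each segment consists of two directed paths, possibly trivial, leaving a common vertex. Let that vertex generate an independent uniform value and pass it down both paths. A vertex in several segments carries a tuple. Vertices off the walk are constant.

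Declare some colliders in $D$ *special*. They divide the segments into consecutive groups. Within a group, all values lie in the same finite abelian group, and each non-special collider outputs the difference of its two incoming values. Given these differences, each group contains one uniform variable and known translates of it, and different groups are independent. We condition on the differences throughout.

**(a)** Use no special colliders and the group $\mathbb Z_m$. Then $A$ is uniform and $B$ is a translate of it. The set $D$ consists of constants and $k$ independent uniform variables.

**(b)** Use one special collider and the group $\mathbb F_2^m$ on both sides. It outputs the inner product of its inputs $x$ and $y$, which are translates of $A$ and $B$. Thus $H(D)\le(k-1)m+1$ and $H(A,B\mid C,D)\ge2m-1$.

Suppose $A\perp B\mid W,C,D$. Given $(W,C,D)$, the pair $(x,y)$ is supported on a rectangle $S\times T$ on which the inner product is constant. Differences of elements of $S$ are then orthogonal to differences of elements of $T$, so $|S||T|\le2^m$. Hence $H(A,B\mid W,C,D)\le m$, and $J\ge m-1$.

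**(c)** Make the first and last colliders in $D$ special. Use $\mathbb Z_3^m$ for the outer groups and $\mathbb Z_m$ for the middle one. The first special collider receives a string $x$ and an index $i$, and outputs $x_i$. The second receives a known translate of $i$ and a string $y$, and outputs the corresponding coordinate. After relabeling the coordinates of $y$, this is $y_i$. Thus $H(D)\le(k-2)\log m+2\log3$.

Given outputs $d,d'$, put $S=\{j:x_j=d\}$ and $T=\{j:y_j=d'\}$. The conditional law of the strings is

$$P(x,y)=3^{-2m}\,\frac{9\,|S\cap T|}{m}. \tag{7}$$

The index $i$ is a common cause with $I(i:x,y)\le2\log3$, as used in Section 4.1. We show that every common cause has large entropy.

Let $S$ and $T$ be independent random subsets, each containing every index independently with probability $1/3$. We claim that for nonnegative functions $\alpha,\beta$,

$$\alpha(S)\beta(T)\le4^{|S\cap T|}\ \text{ for all }S,T\quad\Longrightarrow\quad\mathbb E\alpha\,\mathbb E\beta\le1. \tag{8}$$

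For one coordinate, put $p=\alpha_0\beta_0\le1$ and $q=\alpha_1\beta_1\le4$. Then $pq=(\alpha_0\beta_1)(\alpha_1\beta_0)\le1$. Expanding $(1-p)(4-q)\ge0$ gives $4p+q\le5$, and so

$$(2\alpha_0+\alpha_1)(2\beta_0+\beta_1)\le4p+q+4\le9.$$

Averaging out one coordinate at a time proves (8) for all $m$.

Now let $W$ be a common cause for (7). It is also a common cause of $S$ and $T$. For a value $w$, let $\alpha$ and $\beta$ be the densities of $S$ and $T$ given $w$, relative to the law in (8). Both have mean $1$, and (7) gives

$$P(w)\,\alpha(S)\beta(T)\le\frac{9\,|S\cap T|}{m}\le\frac{9}{4m}\,4^{|S\cap T|}.$$

By (8), $P(w)\le9/(4m)$ for every $w$. Therefore $H(W)\ge\log m-2$. This holds for every value of $(C,D)$.

**(d)** Make every collider in $D$ special, use $\mathbb Z_m$ throughout, and let each special collider report whether its inputs are equal. Then $H(D)\le k$. With positive probability they all report equality. In that case $A$ is uniform on $m$ values and $B$ is a translate of it. Conditional independence then forces $W$ to determine $A$, so $W$ takes at least $m$ values. ∎
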